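\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Almost Every Convex Polyhedron with at Least Five Faces\\ Has Simple Maxwell Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study perfectly conducting polyhedral cavities filled with a homogeneous isotropic medium. We prove that all positive Maxwell eigenvalues are simple for almost every convex polyhedron of any given combinatorial type, except possibly for pyramids (including tetrahedra) and triangular bipyramids. For a Lipschitz polyhedron of any topology, convex or not, the same conclusion holds after almost every small displacement of the vertices of one sufficiently fine mesh. The key step is to show that a single dent, with three generic parameters at a cubical corner or four on a flat wall, separates the whole spectrum.
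\end{abstract}

\section{Introduction}
The resonances of a perfectly conducting cavity $\Omega\subset\R^3$ with a homogeneous isotropic filling are determined, in suitable units, by
\begin{align*}
\curl\curl\bm E&=\lambda\bm E&&\text{in }\Omega,\\
\dv\bm E&=0&&\text{in }\Omega,\\
\bm n\times\bm E&=\bm 0&&\text{on }\partial\Omega,
\end{align*}
where $\lambda=\omega^2$ and $\omega$ is the frequency. We say that $\Omega$ has \emph{simple spectrum} if every positive eigenvalue is simple.

In edge element computations $\Omega$ is usually a polyhedron, and the target eigenvalue is often assumed to be simple. Boffi and Gastaldi \cite{BG} make this assumption in their proof of optimal adaptive convergence. Liang, Xu and Zhang \cite{LXZ} make it for their adaptive multilevel eigensolver. They support it by remarking that, in practice, a multiple principal eigenvalue comes from a symmetry and disappears under a slight perturbation. That remark is the starting point of the present work. It needs some care. A rectangular box has infinitely many multiple eigenvalues whatever its side lengths. A long straight cavity with two inner conductors has a double principal eigenvalue however irregular its cross-section (Example \ref{ex:fail}).

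For the Laplacian, generic simplicity in infinite-dimensional families goes back to Micheletti \cite{Mi} and Uhlenbeck \cite{Uh}, and Dabrowski \cite{Da} obtains it with localized deformations. Enciso and Peralta-Salas \cite{EP} treat the Hodge Laplacian for generic metrics on closed three-manifolds. For Maxwell cavities, Lamberti and Zaccaron \cite{LaZ} compute shape derivatives, and Luzzini and Zaccaron \cite{LuZ} prove simplicity for a generic matrix-valued permittivity. With infinitely many parameters, a new perturbation can be chosen for each eigenvalue. A polyhedron has only finitely many parameters, and these must separate all eigenvalues at once.

The closest results are those of Hillairet and Judge for the Laplacian. They prove simplicity for almost every polygon with at least four vertices, first in the simply connected case \cite{HJ1} and then in the multiply connected case \cite{HJ2}. In \cite{HJ3} they treat the Dirichlet problem on simplices and on stacked polytopes. We know of no corresponding result for the Maxwell problem.

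In this paper, we prove that almost every convex polyhedron of a given combinatorial type has simple spectrum, provided the type is neither a pyramid nor the triangular bipyramid (Theorem \ref{thm:convex}). This covers almost every convex polyhedron with $n\ge5$ faces, and almost every one with $n\ge6$ vertices. The excluded types, among them the tetrahedron, are not settled here. For an arbitrary Lipschitz polyhedron, we prove that almost every small displacement of the vertices of a sufficiently fine mesh gives simple spectrum (Theorem \ref{thm:mesh}). The required fineness is a geometric condition and does not depend on the eigenvalue. Both results follow from Theorem \ref{thm:dent}, which says that one generic dent in a flat wall or a cubical corner makes the spectrum simple.

As in \cite{HJ1}, analyticity reduces the problem to finding one cavity with simple spectrum in each family. Three difficulties remain. First, the rectangle used in \cite{HJ1} has no Maxwell counterpart, so we start from a degenerating dent. Its electric and magnetic effects have opposite signs and may cancel, and multipoles of every order are needed because the multiplicity is arbitrary. We choose a thin blade, on which different multipoles act at different scales. Second, a permanently multiple eigenvalue could escape to infinity as the dent shrinks. We exclude this by adapting the strategy of \cite{HJ2} for planar slits, with estimates that do not require separable coordinates near the dent. Third, the result must be carried from one combinatorial type to the others. For this we use the face splittings of Steinitz \cite{SR} and of Barnette and Gr\"unbaum \cite{BaG}.

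The paper is arranged as follows. Section \ref{sec2} contains the model problem and some perturbation theory. Section \ref{sec3} introduces the families of cavities. The main results are stated and proved in Section \ref{sec4}, and Section \ref{sec5} gives examples. One technical lemma is proved in the appendix.

\section{Model problems and preliminaries}\label{sec2}
All function spaces are real. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $B_r$ for the open ball of radius $r$ about the origin. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

A \emph{cavity} is a bounded connected open set $\Omega$ for which $\bm H_0(\curl;\Omega)\cap\bm H(\dv;\Omega)$ is compactly embedded in $L^2(\Omega)^3$. Bounded Lipschitz domains and bi-Lipschitz images of cavities are cavities. The embedding remains compact when $\dv\bm E$ is replaced by $\dv(A\bm E)$, where $A$ is a bounded, symmetric and uniformly positive matrix field (see \cite{Pi}). The variational problem is
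\begin{equation}\label{eq:var}
\begin{cases}
\text{Find }(\lambda,\bm E)\in\R\times\bm H_0(\curl;\Omega)\text{ with }\bm E\ne\bm0,\\
(\curl\bm E,\curl\bm v)=\lambda(\bm E,\bm v)\quad\forall\,\bm v\in\bm H_0(\curl;\Omega).
\end{cases}
\end{equation}
Its positive eigenvalues are $\lambda_1\le\lambda_2\le\cdots$, and the \emph{frequencies} are $\omega_n=\sqrt{\lambda_n}$. With the same multiplicities, they are the positive eigenvalues of the self-adjoint operator
\[
\cM(\bm E,\bm H)=(\curl\bm H,\curl\bm E),\qquad D(\cM)=\bm H_0(\curl;\Omega)\times\bm H(\curl;\Omega).
\]
This operator has compact resolvent on the orthogonal complement of its kernel $Z$.

Let $\Psi:\Omega\to\Omega'$ be bi-Lipschitz and orientation preserving. The substitution $\bm E=D\Psi^T(\bm E'\circ\Psi)$, and likewise for $\bm H$, transforms the problem on $\Omega'$ into
\begin{equation}\label{eq:pull}
\cM\bm u=\omega A\bm u\quad\text{in }\Omega,\qquad A=\det(D\Psi)\,D\Psi^{-1}D\Psi^{-T}.
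\end{equation}
Here $\bm u=(\bm E,\bm H)$, the matrix $A$ acts on both components, and $(A\bm u,\bm u)=\|\bm u'\|^2$.

\begin{definition}
Let $\cS$ be a connected finite-dimensional real-analytic manifold. A family of cavities $(\Omega_s)_{s\in\cS}$ is \emph{analytic} if near each $s_0$ there are orientation preserving bi-Lipschitz maps $\Psi_s:\Omega_{s_0}\to\Omega_s$ such that $s\mapsto D\Psi_s\in L^\infty$ is analytic. The words ``almost every'' refer to Lebesgue measure in charts of $\cS$.
\end{definition}

\begin{lemma}\label{lem:pert}
\textup{(i)} If $e^{-\delta}A\le A'\le e^{\delta}A$, then the frequencies of the two problems \eqref{eq:pull} satisfy $|\log\omega_n'-\log\omega_n|\le\delta$ for all $n$.

\textup{(ii)} In an analytic family, let $J\Subset(0,\infty)$ be an open interval whose endpoints are not frequencies of $\Omega_{s_0}$. Near $s_0$, the number of frequencies in $J$ is constant and the function
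\[
\Delta_J(s)=\prod_{i<j,\ \omega_i,\omega_j\in J}\big(\lambda_i(s)^{-1}-\lambda_j(s)^{-1}\big)^2
\]
is analytic.

\textup{(iii)} If $\dim\cS=1$, these frequencies and their eigenfields can locally be arranged in analytic branches, along which $\dot\omega\,(A\bm u,\bm u)=-\omega(\dot A\bm u,\bm u)$.
\end{lemma}

\begin{proof}
On $\bm H_0(\curl;\Omega)$ modulo its curl-free elements $\bm z$, the $\lambda_n$ are the eigenvalues of the coercive form $(A^{-1}\curl\bm E,\curl\bm E)$ relative to the compact form $\min_{\bm z}(A(\bm E+\bm z),\bm E+\bm z)$. The min-max principle gives (i). Both forms are analytic in $A\in L^\infty$. Hence the $\lambda_n^{-1}$ are the eigenvalues of a compact self-adjoint operator that is analytic in $A$. Statement (ii) and the branches in (iii) then come from Riesz projections and Rellich's theorem \cite[Chapter VII]{Ka}. For the formula, differentiate \eqref{eq:pull} and test with $\bm u$.
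\end{proof}

\section{The families of cavities}\label{sec3}
In this section, we describe the obstruction to generic simplicity and introduce the two geometric operations used later.

\subsection{Persistent frequencies}
In an analytic family, we call a frequency $\omega$ of $\Omega_s$ \emph{persistent} if, for each $\delta>0$, every member sufficiently close to $s$ has a multiple frequency in $(\omega-\delta,\omega+\delta)$. Such a frequency is itself multiple. Let $\mu(s)$ be the least persistent frequency of $\Omega_s$, with $\mu(s)=\infty$ if there is none.

\begin{lemma}\label{lem:dich}
The function $\mu:\cS\to(0,\infty]$ is continuous. It is either finite everywhere or identically infinite. In the second case almost every member has simple spectrum. In particular, this is so as soon as one member has simple spectrum.
\end{lemma}

\begin{proof}
Let $J$ be as in Lemma \ref{lem:pert}(ii). We claim that $J$ contains a persistent frequency of $\Omega_s$ if and only if $\Delta_J$ vanishes near $s$. One direction is clear. For the other, surround the distinct frequencies of $\Omega_s$ in $J$ by small disjoint intervals $J_i$. Near $s$, the function $\Delta_J$ is a nonvanishing multiple of $\prod_i\Delta_{J_i}$. If it vanishes identically, so does one of the analytic factors, and the claim follows.

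By the identity theorem, the presence of a persistent frequency in $J$ is therefore independent of $s$ near $s_0$. Take $J=(c,\Lambda)$, with $c$ small and $\Lambda$ any number that is not a frequency of $\Omega_{s_0}$. Then the inequality $\mu(s)<\Lambda$ holds for all $s$ near $s_0$ or for none. This proves continuity.

By Lemma \ref{lem:pert}(i), the functions $\log\omega_n$ have a common Lipschitz constant on each small coordinate ball. Along any segment on which $\mu$ is finite, their continuous selection $\log\mu$ has the same constant. So $\mu$ cannot pass from finite values to $\infty$, and the alternative follows since $\cS$ is connected. If $\mu\equiv\infty$, the parameters with a multiple frequency lie in the zero sets of countably many nontrivial analytic functions $\Delta_J$. These sets have measure zero.
\end{proof}

\subsection{Dents}\label{sec:dent}
Let $\Omega$ be a cavity such that, after a rigid motion and a scaling, $\Omega\cap B_1=\cO\cap B_1$. We allow two choices of $\cO$, each with its own linear maps $L_a$:
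\begin{align*}
\text{(C) cubical corner:}\quad&\cO=(0,\infty)^3,&&L_a(x,y,z)=(a_1x,\ a_2y,\ a_3z);\\
\text{(F) flat wall:}\quad&\cO=\{z>0\},&&L_a(x,y,z)=(a_1x,\ a_2y+a_4z,\ a_3z).
\end{align*}
Here $a_1,a_2,a_3>0$ and $a_4\in\R$. The parameters form a convex cone, and $L_{ta}=tL_a$.

\begin{definition}
A \emph{dent} is a compact set $D\subset\overline\cO$ that contains $\overline\cO\cap B_c$ for some $c>0$, and for which there is a bi-Lipschitz map $\Phi$ of $\cO$ onto $\cO\setminus D$ equal to the identity outside a bounded set.
\end{definition}

Such a map exists whenever, in some Cartesian coordinates $(x',\xi)$, we have $\cO=\{\xi>g(x')\}$ and $\cO\setminus D=\{\xi>g(x')+h(x')\}$, where $g$ and $h\ge0$ are Lipschitz and $h$ has compact support. Indeed, one may take $\xi\mapsto\xi+h\,(1-(\xi-g)/(2\max h))_+$. Thus the region under a finite element hat function is a dent in case (F). In case (C), using the direction $(1,1,1)$, we see that the unit cube and the unit simplex are dents.

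We set
\begin{equation}\label{eq:family}
\Omega_a=\Omega\setminus L_aD,\qquad a\in\cS:=\{a:\ L_aD\subset B_1\}.
\end{equation}
The open set $\cS$ is connected, because it is invariant under $a\mapsto ta$ for $0<t\le1$ and contains a small multiple of every segment of parameters. The family is analytic. Near $a^0$, use the maps $\bm x\mapsto\bm x+\chi(\bm x)(L_aL_{a^0}^{-1}-I)\bm x$, where $\chi\in C_c^\infty(B_1)$ equals one on $L_{a^0}D$. Moreover, for small $t$ the map $L_{ta}\Phi L_{ta}^{-1}$, extended by the identity, takes $\Omega$ onto $\Omega_{ta}$. Its coefficient in \eqref{eq:pull} has the form
\begin{equation}\label{eq:scaled}
A(\bm x)=A_a(\bm x/t).
\end{equation}
The field $A_a$ is bounded, uniformly positive and equal to $I$ outside a ball, uniformly for $a$ in compact sets.

We shall use the usual reflection principle. A solution of \eqref{eq:pull} in $\cO\cap B_r$, with $\omega\ge0$ and $\bm n\times\bm E=\bm0$ on $\partial\cO$, extends to a solution in $B_r$ by
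\begin{equation}\label{eq:refl}
\bm E(\mathsf S\bm x)=-\mathsf S\bm E(\bm x),\qquad\bm H(\mathsf S\bm x)=\mathsf S\bm H(\bm x),\qquad A(\mathsf S\bm x)=\mathsf SA(\bm x)\mathsf S,
\end{equation}
where $\mathsf S$ runs through the reflections in the planes bounding $\cO$.

\subsection{Face splitting}
The combinatorial type of a convex polyhedron is given by its edge graph $G$. Let $\cS(G)$ be the set of labelled vertex positions of convex polyhedra of type $G$. To \emph{split a face}, choose two points of its boundary, each a vertex or an edge midpoint and not both on one edge, and join them by a new edge. We use two classical results of Steinitz \cite{SR}; see also \cite{RG} for the first and \cite{BaG} for the second.
\begin{itemize}
\item[(S1)] Any two elements of $\cS(G)$ can be joined by a path in $\cS(G)$, after reflecting one of them if necessary.
\item[(S2)] Every combinatorial type arises from the tetrahedron by a sequence of face splittings.
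\end{itemize}
The next lemma is an analytic version of the geometric construction in \cite{SR,BaG}.

\begin{lemma}\label{lem:bend}
Each component of $\cS(G)$ is an analytic family. Suppose that $G'$ arises from $G$ by a face splitting. If almost every polyhedron of type $G$ has simple spectrum, then so does almost every polyhedron of type $G'$.
\end{lemma}

\begin{proof}
Take a polyhedron $\Omega$ of type $G$ with the origin inside. Its vertices $\bm x_v$ and its face planes $\{\bm n_F\cdot\bm x=1\}$ satisfy
\begin{equation}\label{eq:inc}
\bm n_F\cdot\bm x_v=1\qquad\text{whenever }v\in F.
\end{equation}
The differentials of these equations are independent. Indeed, a dependence with coefficients $c_{vF}$ gives $\sum_vc_{vF}\bm x_v=\bm0$ for each $F$ and $\sum_Fc_{vF}\bm n_F=\bm0$ for each $v$. Any three vertices of a face are linearly independent. By polarity, so are any three of the $\bm n_F$ at a vertex. Hence the incidences with $c_{vF}\ne0$ would form a planar bipartite graph of minimum degree at least four, which Euler's formula forbids. So $\cS(G)$ is an analytic manifold. Triangulate each face from the mean of its vertices and join the triangles to the origin. The resulting piecewise affine maps show that the family is analytic.

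Now let $\Omega$ have simple spectrum, and let the chord from $\bm\xi$ to $\bm\xi'$ split $F$ into $F_1$ and $F_2$. We regard $\bm\xi$ and $\bm\xi'$ as analytic functions of the unknowns in \eqref{eq:inc}. An endpoint that is a vertex is itself an unknown. An endpoint on an edge $F\cap F'$ is the intersection of the planes of $F$ and $F'$ with a fixed plane transversal to that edge. For the vertices of $F_2$ not on the chord, replace the equation of $F$ in \eqref{eq:inc} by
\[
(\bm n_F+\theta\,\bm\xi\times\bm\xi')\cdot\bm x_v=1.
\]
At $\theta=0$ this is the original system, so the implicit function theorem gives an analytic curve of solutions. Triangulating as above, we obtain an analytic family of star-shaped polyhedra $\Omega_\theta$ with $\Omega_0=\Omega$. Their faces are planar and arranged as in $G'$, with $\bm n_{F_1}=\bm n_F$ and $\bm n_{F_2}=\bm n_F+\theta\,\bm\xi\times\bm\xi'$.

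For vertices not on the chord we have
\[
\bm n_{F_2}\cdot\bm x_v=1+\theta\det(\bm\xi,\bm\xi',\bm x_v)\quad(v\in F_1),\qquad
\bm n_{F_1}\cdot\bm x_v=1-\theta\det(\bm\xi,\bm\xi',\bm x_v)\quad(v\in F_2).
\]
The determinant has opposite signs on the two sides of the chord. So for small $\theta$ of one sign, all these values are below one. For every other non-incident pair of a vertex and a face, the strict inequality holds by continuity. Thus $\Omega_\theta$ is convex of type $G'$ for these $\theta$. By Lemma \ref{lem:dich}, one such $\Omega_\theta$ has simple spectrum, and so does its mirror image. We conclude by (S1) and Lemma \ref{lem:dich}.
\end{proof}

\begin{lemma}\label{lem:comb}
Every combinatorial type other than a pyramid or the triangular bipyramid arises from the triangular prism by a (possibly empty) sequence of face splittings.
\end{lemma}

\begin{proof}
Call a type \emph{good} if it arises in this way. By (S2), it suffices to show that one splitting of a pyramid or of the bipyramid gives a pyramid, the bipyramid, or a good type.

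Consider a pyramid with apex $o$ and base vertices $v_1,\dots,v_m$. After the splitting, suppose that we obtain the prism by deleting all but three edges at $o$ and suppressing the vertices of degree two. Then the type is good, because the deleted edges can be restored one at a time by face splittings.

Suppose first that the lateral face $ov_1v_2$ is split. If the new edge ends at $o$, the result is a pyramid. If it joins two midpoints, keep the edges leading from $o$ towards $v_1,v_2,v_3$; this leaves the prism. Otherwise we may assume that it joins $v_1$ to the midpoint $w$ of $ov_2$. For $m=3$ the result is a pyramid. For $m\ge4$, keeping $ow$, $ov_3$ and $ov_4$ leaves the prism with triangles $v_1v_2w$ and $v_4v_3o$.

Suppose next that the base is split. Each side of the chord strictly contains some $v_i$. If one side contains two, keep the edges from $o$ to these two and to one vertex on the other side; this leaves the prism. Otherwise $m=3$ and the result is a pyramid, or $m=4$ and it is the bipyramid.

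Finally, let the bipyramid have equator $v_1v_2v_3$, and split a face containing $v_1v_2$. By symmetry we may assume that the new edge does not end at $v_2$. Deleting $v_1v_3$ leaves a pyramid with $m=4$ and apex $v_2$, in which a lateral face is split by an edge not ending at the apex. We have just seen that this type is good. Restoring $v_1v_3$ is a face splitting.
\end{proof}

\section{Simplicity analysis}\label{sec4}
We first state the main results.

\begin{theorem}\label{thm:convex}
Let $G$ be a combinatorial type of convex polyhedra that is neither a pyramid (the tetrahedron counts as one) nor the triangular bipyramid. Then almost every convex polyhedron of type $G$ has simple spectrum.

In particular, this holds for almost every convex polyhedron with $n\ge5$ faces, parametrized by its face planes, and for almost every convex polyhedron with $n\ge6$ vertices, parametrized by its vertices.
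\end{theorem}

\begin{theorem}\label{thm:mesh}
Let $\Omega$ be a bounded connected Lipschitz polyhedron with a conforming tetrahedral mesh having $n$ vertices. Assume that some boundary vertex is the centre of an open ball which contains all tetrahedra at that vertex and meets $\Omega$ in a half-ball. For $s\in\R^{3n}$, let $\Psi_s$ be the piecewise affine map that displaces the vertices by $s$. Let $\cS$ be the connected component of $0$ in the open set of those $s$ for which $\Psi_s$ is bi-Lipschitz. Then $\Psi_s(\Omega)$ has simple spectrum for almost every $s\in\cS$.
\end{theorem}

Every sufficiently fine mesh of a given Lipschitz polyhedron satisfies this assumption. Both theorems rest on the following one.

\begin{theorem}\label{thm:dent}
Let $\Omega$ be a cavity with a cubical corner \textup{(C)} or a flat wall \textup{(F)}, and let $D$ be any dent. Then the cavity $\Omega_a$ in \eqref{eq:family} has simple spectrum for almost every $a\in\cS$.
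\end{theorem}

The proof of Theorem \ref{thm:dent} has two parts. We show that a small dent of a suitable shape splits all frequencies below a given bound. We then show that a persistent frequency would stay bounded as the dent shrinks.

\subsection{Splitting by a small dent}
For $N\ge1$, let $\cP_N$ be the space of pairs $v=(p,q)$ of homogeneous harmonic polynomials of degree $N$, with $p$ odd and $q$ even under each reflection $\mathsf S$. We write $\nabla v=(\nabla p,\nabla q)$. For a dent $K$ and $(p,q)\in\bigoplus_N\cP_N$, define
\begin{align}
\cE_K(p)&=\inf_\psi\int_\cO|\nabla\psi|^2,\label{eq:E}\\
\cH_K(q)&=\int_K|\nabla q|^2-\inf_{\psi'}\int_{\cO\setminus K}\big(2\nabla q\cdot\nabla\psi'+|\nabla\psi'|^2\big).\label{eq:H}
\end{align}
Here $\psi\in H_0^1(\cO)$ and $\psi'\in H^1(\cO\setminus K)$ have bounded support. We require $\psi=p$ on $K$, in the sense that $\zeta(p-\psi)\in H_0^1(\cO\setminus K)$ for all $\zeta\in C_c^\infty(\R^3)$. These nonnegative quadratic forms are higher-order electric and magnetic polarizabilities. For leading-order frequency shifts caused by small inclusions, see \cite{AV}. The idea of sorting an eigenspace by order of vanishing is used for the Dirichlet Laplacian in \cite{ALM}.

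\begin{lemma}\label{lem:blade}
Fix $N_0$ and let $\cP=\bigoplus_{N\le N_0}\cP_N$. There are finitely many linear functionals $\ell_\alpha$ on $\cP$ with trivial common kernel, parameters $a(\rho)$, and weights $w_\alpha(\rho)>0$ with the following properties as $\rho\to0$.
\begin{itemize}
\item[\textup{(i)}] Each $\ell_\alpha$ is independent of $\rho$. It depends only on one homogeneous component of $p$ (it is then called electric) or of $q$ (magnetic). The degree of that component is called its degree.
\item[\textup{(ii)}] If $\alpha\ne\beta$ have the same degree, then $w_\alpha/w_\beta$ tends to $0$ or to $\infty$.
\item[\textup{(iii)}] For $K=L_{a(\rho)}D$ and $v=(p,q)\in\cP$, with constants independent of $\rho$,
\[
\cE_K(p)\asymp\sum_{\alpha\ \mathrm{electric}}w_\alpha^2\ell_\alpha(v)^2,\qquad
\cH_K(q)\asymp\sum_{\alpha\ \mathrm{magnetic}}w_\alpha^2\ell_\alpha(v)^2.
\]
\end{itemize}
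\end{lemma}

The proof consists of explicit test function estimates and is given in the appendix.

\begin{lemma}\label{lem:split}
Let $\Lambda>0$.

\textup{(a)} If $\Lambda$ is not a frequency of $\Omega$, then it is not a frequency of $\Omega_{ta}$ for small $t$, uniformly for $a$ in a compact set of parameters.

\textup{(b)} There is a parameter $a$ such that, for all small $t$, every frequency of $\Omega_{ta}$ below $\Lambda$ is simple.
\end{lemma}

\begin{proof}
\emph{Step 1. Reduction to a finite matrix.} Fix $\omega>0$ and let $U=\ker(\cM-\omega)$, which may be trivial. Let $P$ and $\Pi$ be the orthogonal projections onto $Z$ and $U$. Let $J\subset(0,\infty)$ be a compact interval around $\omega$ that contains no other frequency of $\Omega$. For $\kappa\in J$, let $\cR$ equal $(\cM-\kappa)^{-1}$ on $(Z\oplus U)^\perp$ and zero on $Z\oplus U$. This operator is compact and norm continuous in $\kappa$.

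Take $A$ from \eqref{eq:scaled} and put $V=A-I$. Let $\chi_t$ be the indicator function of a ball $B_{Ct}$ containing the support of $V$. Multiplication by $\chi_t$ tends strongly to zero, so $\|\chi_t\cR\chi_t\|\to0$ uniformly on $J$. Define
\[
T_0=V-VP(PAP)^{-1}PV,
\]
where the inverse is taken on $Z$. This operator is symmetric and uniformly bounded. It satisfies $T_0=\chi_tT_0\chi_t$, $(I+VP)T_0=V$, and
\begin{equation}\label{eq:T0}
(T_0\bm g,\bm g)=(V\bm g,\bm g)+\min_{\bm z\in Z}\big\{2(V\bm g,\bm z)+(A\bm z,\bm z)\big\}.
\end{equation}
Also $I+VP$ is injective, since $P(I+VP)=PAP$.

Suppose that $\cM\bm w=\kappa A\bm w$, and set $\bm f=V\bm w$ and $\bm u=\Pi\bm w$. The equation $(\cM-\kappa)\bm w=\kappa\bm f$ gives
\[
\bm w=\bm u-P\bm f+\kappa\cR\bm f,\qquad(\omega-\kappa)\bm u=\kappa\Pi\bm f.
\]
Applying $V$ to the first identity yields $\bm f=T_0(\bm u+\kappa\cR\bm f)$. For small $t$ we therefore have
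\[
\bm f=T\bm u,\qquad T:=\sum_{j\ge0}(\kappa T_0\chi_t\cR\chi_t)^jT_0 .
\]
The operator $T=\chi_tT\chi_t$ is symmetric, and $\|T-T_0\|\to0$ uniformly in $\kappa$. If $\bm u=\bm0$, then $\bm f=\bm0$ and $\bm w=\bm0$. Consequently,
\begin{equation}\label{eq:inj}
\bm w\mapsto\bm u\ \text{ embeds the eigenspace of $\kappa$ into }\ \ker\big(\Pi T|_U-(\omega/\kappa-1)\big).
\end{equation}
If $U=\{\bm0\}$, then $J$ contains no frequency of $\Omega_{ta}$. All bounds are uniform for $a$ in compact sets, so (a) follows.

\emph{Step 2. The limit $t\to0$.} By \eqref{eq:refl}, each $\bm u\in U$ extends to a solution of the Helmholtz equation near the origin. If $\bm u\ne\bm0$, its Taylor series there is nonzero, because $\bm u$ is analytic in the connected set $\Omega$. Its lowest homogeneous part is curl-free and divergence-free, and has the parities in \eqref{eq:refl}. Hence
\[
\bm u(\bm x)=\nabla v(\bm x)+O(|\bm x|^N)\qquad\text{for some }N\ge1\text{ and }0\ne v\in\cP_N .
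\]
We call $v$ the leading term of $\bm u$. Let $\bm u_i\in U$ have leading terms $v_i=(p_i,q_i)\in\cP_{N_i}$, and let $K=L_aD$. We claim that, for fixed $a$ and uniformly in $\kappa$,
\begin{equation}\label{eq:limit}
t^{-N_i-N_j-1}(T\bm u_i,\bm u_j)\longrightarrow\cE_K(p_i,p_j)-\cH_K(q_i,q_j),
\end{equation}
where the right side uses the associated bilinear forms.

Since $\|\chi_t\bm u_i\|=O(t^{N_i+1/2})$, we may replace $T$ by $T_0$. For real numbers $c_i$, put $\bm g_t=\sum c_it^{-N_i-1/2}\bm u_i$ and $v=(p,q)=\sum c_iv_i$. Then $t^{3/2}\bm g_t(t\bm x)\to\nabla v(\bm x)$ locally uniformly. We show that $(T_0\bm g_t,\bm g_t)$ tends to
\begin{equation}\label{eq:static}
\inf_{\bm z}\int_\cO\big\{(A_a-I)\nabla v\cdot(\nabla v+2\bm z)+A_a\bm z\cdot\bm z\big\},
\end{equation}
where $\bm z=(\nabla\varphi,\nabla\varphi')$, with $\varphi\in H_0^1(\cO)$ and $\varphi'\in H^1(\cO)$ of bounded support.

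For the upper bound, insert $t^{-3/2}\bm z(\bm x/t)$ into \eqref{eq:T0}. For the lower bound, rescale the minimizers in \eqref{eq:T0} and restrict them to $\cO\cap B_{1/t}$. They are bounded in $L^2$. After reflection, any weak limit is a pair of curl-free fields in $L^2(\R^3)^3$. Such fields are $L^2$ limits of gradients of $C_c^\infty$ functions, which by symmetrization may be taken odd and even, respectively. Weak lower semicontinuity now gives the lower bound.

Let $B$ be a large ball. Harmonicity and parity give $\int_\cO\nabla v\cdot\bm z=0$. So the integral in \eqref{eq:static} equals
\[
\int_{\cO\cap B}\big\{A_a(\nabla v+\bm z)\cdot(\nabla v+\bm z)-|\nabla v|^2\big\}.
\]
Transport $p+\varphi$ and $q+\varphi'$ to $\cO\setminus K$ by $L_a\Phi L_a^{-1}$, and write the results as $p-\psi$ and $q+\psi'$. Extend $\psi$ by $p$ on $K$. This produces exactly the competitors in \eqref{eq:E} and \eqref{eq:H}. Since $\int_\cO\nabla p\cdot\nabla\psi=0$, the infimum \eqref{eq:static} is $\cE_K(p)-\cH_K(q)$. Polarization gives \eqref{eq:limit}.

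\emph{Step 3. Separation of scales.} The leading terms of degree $N$, together with $0$, form a subspace $W_N\subset\cP_N$, and $\sum_N\dim W_N=\dim U$. Choose $N_0$ so that $W_N=\{0\}$ for $N>N_0$, for all the finitely many frequencies $\omega\le\Lambda$ of $\Omega$. Apply Lemma \ref{lem:blade}.

Order the functionals of each degree by decreasing weight. For small $\rho$, this order does not depend on $\rho$. Gaussian elimination gives a basis of each $W_N$ whose elements have pairwise different first nonvanishing functionals. Denote all these basis elements by $v_i$, and their first nonvanishing functionals by $\ell_{\alpha_i}$. Normalize so that $\ell_{\alpha_i}(v_i)=1$. Lift the $v_i$ to a basis $(\bm u_i)$ of $U$, which is independent of $\rho$ and $t$.

By Lemma \ref{lem:blade}(i) and (ii), the vector $\big(w_\alpha\ell_\alpha(v_i/w_{\alpha_i})\big)_\alpha$ tends to the unit vector with index $\alpha_i$. List the indices $i$ with electric $\alpha_i$ first. Lemma \ref{lem:blade}(iii) and the Cauchy--Schwarz inequality give
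\[
\left(\frac{\cE_K(p_i,p_j)-\cH_K(q_i,q_j)}{w_{\alpha_i}w_{\alpha_j}}\right)_{ij}=\begin{pmatrix}M^+&0\\0&-M^-\end{pmatrix}+o(1)\quad(\rho\to0),\qquad cI\le M^\pm\le CI .
\]
Combining this with \eqref{eq:limit}, for small $\rho$ and $t<t_0(\rho)$ we obtain
\[
(T\bm u_i,\bm u_j)=d_iM_{ij}d_j,\qquad d_i=t^{N_i+1/2}w_{\alpha_i}.
\]
The matrix $M$ is bounded and all its principal minors are bounded away from zero, uniformly in $\rho$, $t$ and $\kappa$.

Renumber so that $d_1\ge d_2\ge\cdots$. The largest $r\times r$ minor of $(d_iM_{ij}d_j)$ has modulus $\asymp(d_1\cdots d_r)^2$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $\Pi T|_U$. Their product $s_1\cdots s_r$ is the norm of the $r$-th exterior power of this operator. As the basis $(\bm u_i)$ is fixed, $s_1\cdots s_r\asymp(d_1\cdots d_r)^2$. Hence $s_r\asymp d_r^2$, with uniform constants.

We first fix $\rho$ so small that the ratios between the $d_i$ of equal degree dominate these constants. We then take $t$ so small that the same is true for different degrees. The $s_r$ are now distinct, so the symmetric operator $\Pi T|_U$ has simple eigenvalues for every $\kappa\in J$. By \eqref{eq:inj}, all frequencies of $\Omega_{ta(\rho)}$ in $J$ are simple.

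One value of $\rho$ serves all $\omega\le\Lambda$. By \eqref{eq:scaled} and Lemma \ref{lem:pert}(i), the frequencies of $\Omega_{ta(\rho)}$ exceed some $c>0$ independent of $t$. Covering $[c,\Lambda]$ by finitely many intervals $J$ proves (b).
\end{proof}

\subsection{Boundedness of frequency branches}
Each ordered frequency of $\Omega_{ta}$ stays bounded as $t\to0$. A continuous branch, however, could a priori cross infinitely many others. The next lemma excludes this. The three stages of its proof follow the plan of \cite[Section 6]{HJ2}.

\begin{lemma}\label{lem:escape}
Fix $a$. Let $\omega(t)$, $0<t\le t_0$, be a continuous function such that $\omega(t)$ is a frequency of $\Omega_{ta}$ for each $t$. Then $\omega(t)$ has a finite limit as $t\to0$.
\end{lemma}

\begin{proof}
After rescaling $t$, we may assume that $K=L_aD\subset B_1$ and that $L_a\Phi L_a^{-1}$ is the identity outside $B_1$. Let $t$ be small. Let $\bm u$ be any eigenfield of $\Omega_{ta}$ with frequency $\omega$ and $\|\bm u\|=1$, and put $k=t\omega$. By Lemma \ref{lem:pert}(i), $\omega\ge c>0$. With $\bm u$ extended by zero, we first prove
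\begin{align}
\|\bm u\|^2_{B_{2\sqrt t}\setminus B_{\sqrt t}}&\le C\sqrt t&&\text{if }k\ge1,\label{eq:high}\\
\|\bm u\|^2_{B_{2t}}&\le C\sqrt k&&\text{if }k\le1,\label{eq:low}\\
\|\bm u\|^2_{B_{2t}}&\to0\ \text{ as }t\to0&&\text{uniformly for $k$ in compact subsets of }(0,\infty).\label{eq:mid}
\end{align}
Pull $t^{3/2}\bm u(t\bm x)$ back by $L_a\Phi L_a^{-1}$ and reflect it by \eqref{eq:refl}. This gives fields on $B_{1/t}$ with
\[
\curl\bm E=kA_a\bm H,\qquad\curl\bm H=kA_a\bm E,\qquad\|\bm E\|+\|\bm H\|\le C.
\]
Here $A_a=I$ outside $B_1$, and $\dv(A_a\bm E)=\dv(A_a\bm H)=0$.

For \eqref{eq:high}, put $R=t^{-1/2}$. In $1<r=|\bm x|<R^2$, each Cartesian component solves the Helmholtz equation. Expand it in spherical harmonics, and let $w(r)/r$ be one of the coefficients. Then $w''+(k^2-\nu/r^2)w=0$ with $\nu\ge0$. The function $F=(w')^2+(k^2-\nu/r^2)w^2$ satisfies
\[
F'=2\nu w^2/r^3\ge0,\qquad(r^2F)'=2r\big((w')^2+k^2w^2\big).
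\]
Let $m=\int_1^{R^2}w^2$. Testing the equation with $\zeta^2w$, for a cutoff $\zeta$, and using $k\ge1$, we get
\[
\int_2^{R^2-1}|F|\le\int_2^{R^2-1}\big((w')^2+\nu w^2/r^2+k^2w^2\big)\le Ck^2m.
\]
So there are $r_1\in[2,3]$ and $r_2\in[2R,R^2-1]$ with $|F(r_1)|+R^2|F(r_2)|\le Ck^2m$. Therefore
\[
2Rk^2\int_R^{2R}w^2\le4R^2F(2R)-r_1^2F(r_1)\le4R^2F(r_2)+9|F(r_1)|\le Ck^2m.
\]
The constant does not depend on $\nu$. Summing over all coefficients gives \eqref{eq:high}.

For \eqref{eq:low}, we may assume that $R:=k^{-1/2}\ge8$. Since $\omega\ge c$, we have $R\le1/t$ for small $t$. Let $\nabla\varphi$ be the $A_a$-orthogonal projection of $\bm E$ onto $\nabla H^1(B_R)$. Then $\dv(A_a\nabla\varphi)=0$. The Poincar\'e inequality for the curl on a ball gives
\[
\|\bm E-\nabla\varphi\|_{B_R}\le CR\|\curl\bm E\|_{B_R}\le CRk .
\]
Normalize $\varphi$ to have mean zero. The Caccioppoli inequality, the local boundedness estimate \cite[Theorem 8.17]{GT} and the Poincar\'e inequality yield
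\[
\|\nabla\varphi\|^2_{B_2}\lesssim\sup_{B_4}\varphi^2\lesssim R^{-3}\|\varphi\|_{B_R}^2\lesssim R^{-1}.
\]
Hence $\|\bm E\|_{B_2}^2\lesssim R^{-1}+R^2k^2\lesssim\sqrt k$. The same argument applies to $\bm H$.

For \eqref{eq:mid}, take a sequence with $t\to0$ and $k\to k_0\in(0,\infty)$. By the compact embedding, a subsequence of $(\bm E,\bm H)$ converges in $L^2_{\rm loc}$ to a solution in $L^2(\R^3)^6$ with frequency $k_0$. A square integrable solution of $\Delta f+k_0^2f=0$ outside a ball vanishes there \cite{Re}. So the limit vanishes outside $B_1$. Transported to the connected set $\cO\setminus K$, it is analytic, and hence it vanishes everywhere. This proves \eqref{eq:mid}.

We now turn to $\omega(t)$. Distinct analytic branches meet only at isolated points, so $\omega(t)$ is locally piecewise analytic. Put $\theta(t)=-t\omega'(t)/\omega(t)$. Let $\chi$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. For $t\le r<1/2$, let $\bm X=\chi(|\bm x|/r)\bm x$. The map $\bm x+\varepsilon\bm X$ takes $\Omega_{ta}$ onto $\Omega_{(1+\varepsilon)ta}$. At $\varepsilon=0$ its coefficient has the derivative $(\dv\bm X)I-D\bm X-D\bm X^T$. This matrix is bounded independently of $r$, equals $I$ in $B_r$, and vanishes outside $B_{2r}$. By Lemma \ref{lem:pert}(iii), for some normalized eigenfield $\bm u$,
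\begin{equation}\label{eq:theta}
|\theta(t)|\le\|\bm u\|_{B_r}^2+C\|\bm u\|^2_{B_{2r}\setminus B_r}.
\end{equation}
In the variable $\xi=-\log t$, we have $d\log\omega/d\xi=\theta$ and $d\log k/d\xi=\theta-1$.

First take $r=\sqrt t$. By \eqref{eq:high}, $d\log k/d\xi\le Ce^{-\xi/2}$ whenever $k\ge1$, so $k$ is bounded. Next take $r=t$. As $k$ is bounded, \eqref{eq:low} and \eqref{eq:mid} give $\theta\to0$, and hence $k\le Ce^{-\xi/2}$. Finally, \eqref{eq:low} and \eqref{eq:theta} give $|\theta|\le Ce^{-\xi/4}$. This is integrable in $\xi$, so $\log\omega$ converges.
\end{proof}

\subsection{Proofs of the main results}
\noindent\textbf{Proof of Theorem \ref{thm:dent}.}
By Lemma \ref{lem:dich}, it suffices to exclude the case in which $\mu$ is finite on all of $\cS$. Assume that it is, and fix a parameter $a^0$. By Lemma \ref{lem:escape}, there is $\Lambda$ such that $\mu(ta^0)<\Lambda$ for all small $t$. We choose $\Lambda$ so that it is not a frequency of $\Omega$.

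Let $a^1$ be given by Lemma \ref{lem:split}(b) for this $\Lambda$. For small $t$, the segment from $ta^0$ to $ta^1$ lies in $\cS$. By Lemma \ref{lem:split}(a), $\Lambda$ is not a frequency of any cavity on this segment. So the continuous function $\mu$ does not take the value $\Lambda$ there, and $\mu(ta^1)<\Lambda$. Thus $\Omega_{ta^1}$ has a multiple frequency below $\Lambda$ for all small $t$. This contradicts the choice of $a^1$.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:convex}.}
Apply Theorem \ref{thm:dent} in case (C) to the tetrahedron $\Omega=\{x,y,z>0,\ x+y+z<2\}$, with $D$ the unit simplex. For small $a$,
\[
\Omega_a=\{(x,y,z)\in\Omega:\ x/a_1+y/a_2+z/a_3>1\}
\]
is a convex polyhedron with the combinatorial type of the triangular prism. One such polyhedron therefore has simple spectrum, and so does its mirror image. By (S1) and Lemma \ref{lem:dich}, the theorem holds for this type. Lemmas \ref{lem:bend} and \ref{lem:comb} extend it to all the stated types.

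For the last assertions, note that each $n$ allows only finitely many types. For almost every choice of $n$ face planes, no four pass through one point. All vertices then have degree three, and the planes are local coordinates on $\cS(G)$. The only excluded type of this kind is the tetrahedron. For almost every choice of $n$ vertices, no four are coplanar. All faces are then triangles, and $\cS(G)$ is open in $\R^{3n}$. The excluded types of this kind have at most five vertices.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:mesh}.}
The maps $\Psi_s\circ\Psi_{s_0}^{-1}$ show that the family is analytic. Choose coordinates in which the given ball is $B_1$ and we are in case (F). Let $D$ be the pyramid with apex $(0,0,1)$ whose base is the union of the boundary triangles at the origin. It is the region under a hat function, so it is a dent.

Let $a$ be close to $(1,1,0,0)$, with $a_3>0$. Then $L_aD\subset B_1$. Move the vertex at the origin to $(0,a_4,a_3)$. Move each other vertex $(x,y,0)$ of the base to $(a_1x,a_2y,0)$, and leave all remaining vertices fixed. This is a small displacement, and the resulting polyhedron is $\Omega_a$. These parameters $a$ fill a nonempty open set, so by Theorem \ref{thm:dent} one of them gives simple spectrum. Lemma \ref{lem:dich} completes the proof.\qed

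\begin{remark}
We do not claim that generic simplicity fails for the types excluded in Theorem \ref{thm:convex}. By (S2) and Lemmas \ref{lem:dich} and \ref{lem:bend}, a single tetrahedron with simple spectrum would remove all the exclusions. Our proofs also give no numerical lower bounds for the spectral gaps.
\end{remark}

\section{Examples}\label{sec5}
In this section, we apply the results to domains of the kind used in \cite{LXZ}, and show that some hypothesis on the family is necessary.

\begin{example}
Consider the Fichera corners
\[
\Omega_a=(0,2\pi)^3\setminus\big([0,a_1]\times[0,a_2]\times[0,a_3]\big),\qquad a\in(0,2\pi)^3 .
\]
For $a=(\pi,\pi,\pi)$, this is congruent to the first test domain of \cite{LXZ}. Maps that are piecewise affine in each coordinate show that the family is analytic. Theorem \ref{thm:dent}, with $D$ the unit cube, provides a member with simple spectrum. By Lemma \ref{lem:dich}, almost every Fichera corner has simple spectrum.
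\end{example}

\begin{example}
Take a Lipschitz polyhedron, possibly with re-entrant edges, handles or inner conductors, and a mesh as in Theorem \ref{thm:mesh}. Displace the vertices by a sufficiently small random vector whose law has a density. With probability one, all positive eigenvalues of the new cavity are simple. The simplicity hypothesis of \cite{LXZ} then holds, and that of \cite{BG} holds for every eigenvalue. Edge element eigenvalues converge with the correct multiplicities \cite{Bo}. So for each fixed $n$, the $n$-th positive discrete eigenvalue is simple on all sufficiently fine shape-regular meshes, and its distance from its neighbours is bounded below.
\end{example}

\begin{example}\label{ex:fail}
Let $\Omega=\Sigma\times(0,\ell)$, where the polygon $\Sigma$ has $m$ holes. Let $\lambda_j^D$ and $\lambda_j^N$ be the Dirichlet eigenvalues and the positive Neumann eigenvalues of $\Sigma$. By \cite{CD}, the positive Maxwell eigenvalues are
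\[
\lambda_j^D+(n\pi/\ell)^2\quad(n\ge0),\qquad\lambda_j^N+(n\pi/\ell)^2\quad(n\ge1),\qquad(n\pi/\ell)^2\quad(n\ge1,\ m\text{ times}).
\]
For a rectangle, every $\lambda_j^D$ is also a Neumann eigenvalue, so no box has simple spectrum. If $m\ge2$ and $(\pi/\ell)^2<\lambda_1^D$, the principal eigenvalue has multiplicity $m$, whatever the shape of $\Sigma$. Thus the first alternative of Lemma \ref{lem:dich} does occur. If $\Sigma$ has an interior angle $\pi/2$, Theorem \ref{thm:dent} shows that cutting almost any small box out of a corresponding corner of $\Omega$ removes all these multiplicities.
\end{example}

\appendix
\section{The proof of Lemma \ref{lem:blade}}
By rescaling $D$ we may assume that $D\subset B_1$. We choose
\[
\text{(C):}\ \ a=(\rho,\tau,1),\ \ \tau=e^{-1/\rho},\ \ \sigma=0;\qquad
\text{(F):}\ \ a=(\rho,\tau,1,\sigma),\ \ \sigma=e^{-1/\rho},\ \ \tau=\sigma^3/\rho .
\]
We work in the coordinates $(x,\eta,z)$ with $\eta=y-\sigma z$. This change of variables preserves volume and is uniformly bi-Lipschitz. Let $Q_c=\{|x|<c\rho,\ |\eta|<c\tau,\ |z|<c\}$. Then $\overline\cO\cap Q_c\subset K\subset Q_1$ for some fixed $c>0$. In the new coordinates, the divergence-free field $\nabla q$ has the components
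\[
\bm b=(b_x,b_\eta,b_z)=(\partial_xq,\ \partial_yq-\sigma\partial_zq,\ \partial_zq).
\]

We write $|\cdot|_*$ for a fixed norm on polynomials of degree at most $N_0$. For such a polynomial $f=\sum f_{il}x^iz^l$, scaling gives
\begin{equation}\label{eq:poly}
\|f\|_\Gamma^2\asymp\sum\rho^{2i+1}f_{il}^2,\qquad\Gamma=(0,\rho)\times(0,1).
\end{equation}
The same holds on any rectangle that is fixed in the variables $(x/\rho,z)$. We expand
\[
p=p_0(x,z)+yp_1(x,z)+O(y^2),\qquad q=q_0(x,z)+yq_1(x,z)-\tfrac12y^2\Delta q_0(x,z)+O(y^3).
\]
By harmonicity, $(p_0,p_1)$ determines $p$ and $(q_0,q_1)$ determines $q$. Finally, let $\chi\in C_c^\infty(-2,2)$ equal one on $[-1,1]$, and put $\chi_\delta=\chi(x/\rho)\chi(\eta/\delta)\chi(z)$.

\medskip
\noindent\textbf{General bounds.} The definitions give
\begin{equation}\label{eq:vol}
\cE_K(p)\ge\int_K|\nabla p|^2,\qquad\cH_K(q)\ge\int_K|\nabla q|^2 .
\end{equation}
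A Lipschitz function of bounded support that vanishes on $\partial\cO$ and equals $p$ near $K$ is admissible in \eqref{eq:E}. Similarly, let $\bm j$ be smooth, divergence-free, of bounded support, tangent to $\partial\cO$, and equal to $\nabla q$ near $K$. Then $\nabla q-\bm j$ is orthogonal to every $\nabla\psi'$ in \eqref{eq:H}. Completing the square gives
\begin{equation}\label{eq:dual}
\cH_K(q)\le\int_\cO|\bm j|^2 .
\end{equation}

We need two extensions from the thin box $Q_1$. If a polynomial $\hat p$ vanishes on $\{\eta=0\}$, then $|\eta\nabla\chi_\tau|\lesssim1$ implies
\begin{equation}\label{eq:thinE}
\int|\nabla(\chi_\tau\hat p)|^2\lesssim\tau\big\|\partial_\eta\hat p|_{\eta=0}\big\|_\Gamma^2+\rho\tau^3|\hat p|_*^2 .
\end{equation}
Next let $\hat{\bm b}$ be a divergence-free polynomial field, tangent to $\partial\cO$, with $\hat b_\eta=0$ on $\{\eta=0\}$. Put $\beta_x=\chi_\tau\int_0^\eta\hat b_x\,d\eta$ and $\beta_z=\chi_\tau\int_0^\eta\hat b_z\,d\eta$. The field
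\[
\hat{\bm j}=(\partial_\eta\beta_x,\ -\partial_x\beta_x-\partial_z\beta_z,\ \partial_\eta\beta_z),
\]
with derivatives in the coordinates $(x,\eta,z)$, is divergence-free and tangent to $\partial\cO$. It equals $\hat{\bm b}$ on $Q_1$, and
\begin{equation}\label{eq:thinH}
\int|\hat{\bm j}|^2\lesssim\tau\big\|\hat{\bm b}|_{\eta=0}\big\|^2_\Gamma+\rho^{-1}\tau^3|\hat{\bm b}|_*^2 .
\end{equation}

\medskip
\noindent\textbf{Case (C).} Here $p_0=q_1=0$. We use \eqref{eq:vol} for the lower bounds, and \eqref{eq:dual}--\eqref{eq:thinH} with $\hat p=p$ and $\hat{\bm b}=\nabla q$ for the upper bounds. As $\tau$ is smaller than every power of $\rho$, the terms containing $\tau^3$ are absorbed. We obtain
\[
\cE_K(p)\asymp\tau\|p_1\|_\Gamma^2,\qquad\cH_K(q)\asymp\tau\|\nabla q_0\|^2_\Gamma .
\]
By \eqref{eq:poly}, property (iii) holds with the following choices.
\begin{itemize}
\item Electric: the coefficient of $x^iz^l$ in $p_1$, for $i,l$ odd, with weight $\sqrt{\rho\tau}\,\rho^i$.
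\item Magnetic: the coefficient of $x^iz^l$ in $q_0$, for $i,l$ even and not both zero, with weight $\sqrt{\rho\tau}\,\rho^{\max(i-1,0)}$.
\end{itemize}
The electric functionals have the odd degree $i+l+1$, and the magnetic ones have the even degree $i+l$. Within one degree the powers of $\rho$ are distinct. This proves (i) and (ii).

\medskip
\noindent\textbf{Case (F), electric part.} Let $f(x,z)=p(x,\sigma z,z)$. Put $\gamma_0=|\log\rho|^{-1/2}$ and $\gamma_i=\rho^i$ for $i\ge1$. We claim that
\begin{equation}\label{eq:FE}
\sum\gamma_i^2f_{il}^2\lesssim\cE_K(p)\lesssim\sum\gamma_i^2f_{il}^2+\sigma^3|p|_*^2 .
\end{equation}
Let $r=(x^2+\eta^2)^{1/2}$. Let $\Theta$ equal $1$ for $r\le2\rho$, equal $\log r/\log(2\rho)$ for $2\rho<r<1$, and vanish for $r\ge1$. Then $\|\Theta\|_{H^1(\R^2)}\lesssim\gamma_0$. Since $f(x,0)=0$, the function
\[
\psi=f(0,z)\chi(z)\Theta+\big(f(x,z)-f(0,z)\big)\chi_\rho+(p-f)\chi_\tau
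\]
is admissible. Its three terms have energies $\lesssim\gamma_0^2\sum_lf_{0l}^2$, $\lesssim\sum_{i\ge1}\rho^{2i}f_{il}^2$ and, by \eqref{eq:thinE}, $\lesssim\rho\tau|p|_*^2=\sigma^3|p|_*^2$. This is the upper bound.

Conversely, let $\psi$ be admissible. For almost every $z\in(0,c)$, the slice $\psi_z\in H^1(\R^2)$ has the trace $f(\cdot,z)$ on the segment $I=\{|x|<c\rho,\ \eta=0\}$. Let $\bar f(z)$ be the mean of this trace. Then
\[
\rho^{-1}\|f(\cdot,z)-\bar f(z)\|_{L^2(I)}^2\lesssim\|\nabla\psi_z\|^2_{L^2(\R^2)},\qquad\gamma_0^2\bar f(z)^2\lesssim\|\psi_z\|^2_{H^1(\R^2)} .
\]
The first estimate is the scaled trace and Poincar\'e inequality. The second holds because, by the Fourier transform, normalized length on $I$ has $H^{-1}(\R^2)$ norm $\lesssim|\log\rho|^{1/2}$. Integrate in $z$ and use $\|\psi\|_{L^2(0<z<c)}\lesssim\|\nabla\psi\|$. The first estimate controls the terms of \eqref{eq:FE} with $i\ge1$. Since $|f(0,z)-\bar f(z)|\lesssim\sum_{i\ge1}\rho^i|f_{il}|$, the second controls those with $i=0$. This proves \eqref{eq:FE}.

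Now $f=p_0+\sigma zp_1+O(\sigma^2|p|_*)$, where $p_0$ is odd in $z$ and $zp_1$ is even in $z$. So $\tilde f=p_0+zp_1$ determines $p$. We choose the following functionals.
\begin{itemize}
\item Electric: the coefficient of $x^iz^l$ in $\tilde f$, for $l\ge1$, with weight $\gamma_i$ if $l$ is odd and $\sigma\gamma_i$ if $l$ is even. Its degree is $i+l$.
\end{itemize}
All these weights are at least $\sigma\rho^{N_0}\gg\sigma^{3/2}$. The error terms are therefore absorbed, and \eqref{eq:FE} gives the electric half of (iii).

\medskip
\noindent\textbf{Case (F), magnetic part.} Let $g=b_\eta|_{\eta=0}$. We claim that
\begin{equation}\label{eq:FH}
\rho\|g\|_\Gamma^2\lesssim\cH_K(q)\lesssim\rho\|g\|^2_\Gamma+\sigma^3|q|_*^2 .
\end{equation}
Put $\beta=\chi_\rho\int_0^xg\,dx$. The field $(-\partial_\eta\beta,\partial_x\beta,0)$ is divergence-free, equals $(0,g,0)$ on $Q_1$, and has squared norm $\lesssim\rho\|g\|_\Gamma^2$. Add to it the field $\hat{\bm j}$ for $\hat{\bm b}=\bm b-(0,g,0)$. Then \eqref{eq:dual} and \eqref{eq:thinH} give the upper bound.

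For the lower bound, fix a nonzero function $0\le\zeta\in C_c^\infty((-c,c)\times(0,c))$. Let $\psi'=\delta\rho\,g(x,z)\zeta(x/\rho,z)\chi(\eta/\rho)$ for $\eta>0$, and $\psi'=0$ for $\eta<0$. The jump of $\psi'$ lies inside $K$, so $\psi'$ is admissible in \eqref{eq:H}. We take its gradient piecewise, use $\int_K|\nabla q+\nabla\psi'|^2\ge0$, and integrate by parts in $\{\eta>0\}$. This gives
\[
\cH_K(q)\ge-\int_\cO\big(2\nabla q\cdot\nabla\psi'+|\nabla\psi'|^2\big)\ge2\delta\rho\iint g^2\zeta(x/\rho,z)\,dx\,dz-C\delta^2\rho\|g\|_\Gamma^2 .
\]
A small fixed $\delta$ yields the lower bound in \eqref{eq:FH}.

We have $g=q_1-\sigma(z\Delta q_0+\partial_zq_0)+O(\sigma^2|q|_*)$. Here $q_1$ is even in $z$ and the bracket is odd in $z$. Put $\tilde g=q_1-z\Delta q_0-\partial_zq_0$. We choose two groups of functionals.
\begin{itemize}
\item Magnetic, first group: the coefficient of $x^{i-1}z^l$ in $\tilde g$, for $i\ge1$, with weight $\rho^i$ if $l$ is even and $\sigma\rho^i$ if $l$ is odd. Its degree is $i+l$.
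\item Magnetic, second group: the coefficient of $x^N$ in $q$, with weight $\sigma^{3/2}$. Its degree is $N$.
\end{itemize}
If $\tilde g=0$, then $q_1=0$ and the coefficients $c_{il}$ of $q_0$ satisfy
\[
l^2c_{il}+(i+2)(i+1)c_{i+2,l-2}=0\qquad(l=2,4,\dots).
\]
In each degree, the $c_{il}$ with $l$ even are then all zero or all nonzero. They include one with $l=0$ and one with $i\le1$. Hence both
\begin{equation}\label{eq:norms}
|\tilde g|_*+|q(\cdot,0,0)|_*\qquad\text{and}\qquad|\tilde g|_*+|\nabla q(0,0,\cdot)|_*
\end{equation}
are norms of $q$.

Let $[q]^2$ be the weighted sum of squares over the first group. Then $[q]\gtrsim\sigma\rho^{N_0}|\tilde g|_*\ge\sigma^{3/2}|\tilde g|_*$. By \eqref{eq:poly}, $[q]$ and $\sqrt\rho\,\|g\|_\Gamma$ bound each other up to an error $O(\sigma^2|q|_*)$. Moreover, \eqref{eq:vol} gives
\[
\cH_K(q)\ge\sigma^3\big(c|\nabla q(0,0,\cdot)|_*^2-C\rho^2|q|_*^2\big).
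\]
Together with \eqref{eq:FH} and the second norm in \eqref{eq:norms}, this shows that $\cH_K(q)\asymp[q]^2+\sigma^3|q|_*^2$ for small $\rho$. By the first norm in \eqref{eq:norms}, this is the magnetic half of (iii).

It remains to check (ii) in a fixed degree $N$. For each $i\ge1$, we have $l=N-i$, and the electric and magnetic functionals with this index (when both exist) carry the two different weights $\rho^i$ and $\sigma\rho^i$. The index $i=0$ contributes one weight, $\gamma_0$ or $\sigma\gamma_0$. The second group contributes $\sigma^{3/2}$. The ratio of any two of these weights tends to $0$ or to $\infty$. This completes the proof.\qed

\end{document}
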